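# Fast Deterministic Algorithms for Distributed k-Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether fast distributed $k$-clustering with outliers needs random sampling. The known algorithms that combine linear local running time with communication independent of the number $z$ of outliers are randomized. We show that the answer depends on the metric. In general metrics, a deterministic constant-factor algorithm that evaluates linearly many distances must send $\Omega(z)$ points, however many rounds it uses. In metrics of negative type, which include Euclidean and $\ell_1$ spaces of every dimension, sampling can be removed without access to coordinates. For these metrics we give a deterministic 2-round $(8+\xi,1+\epsilon)$-approximation for $k$-center with outliers, for any fixed $\xi>0$. Its local running time is linear in the data size, and its communication is independent of $z$ and of the aspect ratio. With a larger constant ratio, $O(\frac k\epsilon\log\frac{2k}\epsilon)$ distance evaluations per point suffice, which is optimal up to the logarithm. The method extends to $k$-median/means with outliers under an arbitrary partition of the data.

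## 1. Introduction

In clustering with outliers (Charikar et al., 2001), one chooses $k$ centers for $n$ points and may leave $z$ points out of the objective. In the distributed version, machine $i\in[m]$ holds $n_i$ of the points, and a coordinator must find the centers. Since noisy data can have $z=\Theta(n)$, one wants communication that does not grow with $z$. This is impossible if only $z$ points may be discarded (Li & Guo, 2018), so algorithms are allowed to discard $(1+\epsilon)z$.

The early algorithms for distributed $(k,z)$-center were deterministic. Malkomes et al. (2015) obtained a constant ratio with communication $O(m(k+z))$, and Guha et al. (2017) reduced this to $\tilde O(mk+z)$. Both spend about $n_i(k+z)$ time on machine $i$. Li and Guo (2018) removed $z$ from the communication. Their local time is quadratic, and their bounds involve the aspect ratio $\Delta$. Huang et al. (2023) then reached linear local time with two randomized methods, inliers-recalling sampling and space-narrowing sampling. The first also removes $\Delta$, using four rounds. For $(k,z)$-median/means, the fast algorithms of Chen et al. (2018), Grunau and Rozhoň (2022) and Huang et al. (2023) all sample as well.

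Thus any two of the following properties are known to be compatible: determinism, linear local time, and communication independent of $z$. (For the first two, send all the data.) To our knowledge, it has not been asked whether one can have all three.

The closest work is sequential. Narayanan (2018) studied deterministic 1-center with outliers. In normed spaces, his algorithms run in near-linear time using vector operations, with a ratio that depends on the fraction of inliers. In general metrics, he obtained ratio $2h$ in time $O(n^{1+1/h})$ for a fixed fraction, with a matching lower bound based on the adversary of Chang (2016). For $k$-median without outliers, Costa and Farokhnejad (2025) gave a deterministic $O(\log\frac nk)$-approximation in time $nk\cdot\mathrm{polylog}(n\Delta)$, and showed that a constant ratio is impossible in that time in general metrics. These papers do not consider communication.

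### 1.1. Our Contribution

Sampling is useful because a uniform sample hits every ball that contains many points. In a metric of negative type, we construct deterministically a small set that comes close to every such ball, at all radii at once. We then turn these sets into a summary that needs no guess of the optimal radius. Throughout, $\epsilon\in(0,1]$.

**Theorem 1.1.** *In metrics of negative type, for every $\xi\in(0,1]$, distributed $(k,z)$-center has a deterministic 2-round $(8+\xi,1+\epsilon)$-approximation with communication $O(\frac{mk}\epsilon\log n)$ and running time $n_i(2k/\epsilon)^{O(1/\xi)}$ on machine $i$. With ratio $14+\xi$, the communication can be made $O(\frac{mk}\epsilon\log\frac{2mk}\epsilon)$.*

To reduce the dependence on $k/\epsilon$, we first thin the data by a procedure that works in any metric. The resulting ratio is an absolute constant, although a very large one.

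**Theorem 1.2.** *In metrics of negative type, distributed $(k,z)$-center, $(k,z)$-median and $(k,z)$-means have deterministic 2-round $(O(1),1+\epsilon)$-approximations in which machine $i$ evaluates $O(\frac{n_ik}\epsilon\log\frac{2k}\epsilon)$ distances. Its running time is larger by a factor $O(\log n_i)$. The communication is $O(\frac{mk}\epsilon\log\frac{2mk}\epsilon)$ for center and $O(\frac{mk}\epsilon\log n)$ for median/means.*

The next theorem shows that some assumption on the metric is necessary, and that the local work in Theorem 1.2 is nearly optimal.

**Theorem 1.3.** *Consider a deterministic $(\alpha,1+\epsilon)$-approximation for distributed $(k,z)$-center, with any number of rounds and unlimited computation at the coordinator.*

*(a) Suppose that it is correct in all metrics, and that for $n=3z$ the machines evaluate at most $tn$ distances in total, where $t\ge1$. Then it sends more than $z/(4\lceil12t\rceil^{\alpha})$ points on some input.*

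*(b) Suppose that it is correct in Euclidean spaces, $\epsilon z\ge k$ and $k/\epsilon\ge12$. Then on some input with $n\le4z$, it sends more than $z/2$ points or the machines evaluate $\Omega(nk/\epsilon)$ distances.*

For constant $m,k,\epsilon$, inliers-recalling sampling sends $O(1)$ words in linear local time. By part (a), a deterministic replacement must send $\Omega(z)$.

Tables 1 and 2 compare the results. Our rows assume negative type. The notation $\tilde O$ hides logarithms of $n,m,k$ and $1/\epsilon$, but not of $\Delta$.

*Table 1. Distributed $(k,z)$-center*

| Approximation | Communication | Local time | Deterministic | Reference |
|---|---|---|---|---|
| $O(1)$ | $\tilde O(mk+z)$ | $\tilde O(n_i(k+z))$ | yes | Guha et al. (2017) |
| $(24(1+\epsilon),1+\epsilon)$ | $O(\frac{mk+m\log\Delta}\epsilon)$ | $O(\frac{n_i^2\log\Delta}\epsilon)$ | yes | Li & Guo (2018) |
| $(14(1+\epsilon),1+\epsilon)$ | $\tilde O(\frac{m^3k}{\epsilon^2})$ | $\tilde O(\frac{n_im^3k}{\epsilon^2})$ | no | Huang et al. (2023) |
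| $(14(1+\epsilon),1+\epsilon)$ | $\tilde O(\frac{mk\log\Delta}{\epsilon^2})$ | $\tilde O(\frac{n_ik\log\Delta}{\epsilon^2})$ | no | Huang et al. (2023) |
| $(8+\xi,1+\epsilon)$ | $\tilde O(\frac{mk}\epsilon)$ | $n_i(2k/\epsilon)^{O(1/\xi)}$ | yes | Theorem 1.1 |
| $(O(1),1+\epsilon)$ | $\tilde O(\frac{mk}\epsilon)$ | $\tilde O(\frac{n_ik}\epsilon)$ | yes | Theorem 1.2 |

*Table 2. Distributed $(k,z)$-median/means*

| Approximation | Communication | Local time | Deterministic | Reference |
|---|---|---|---|---|
| $(O(1),1+\epsilon)$ | $\tilde O(\frac{mk\log\Delta}\epsilon)$ | $\tilde O(\frac{n_ik\log\Delta}\epsilon)$ | no | Grunau & Rozhoň (2022) |
| $(O(\epsilon^{-2}),1+\epsilon)$, random partition | $\tilde O(\frac{m^3k}{\epsilon^2})$ | $\tilde O(\frac{n_im^3k^2}{\epsilon^2})$ | no | Huang et al. (2023) |
| $(O(1),1+\epsilon)$ | $\tilde O(\frac{mk}\epsilon)$ | $\tilde O(\frac{n_ik}\epsilon)$ | yes | Theorem 1.2 |

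## 2. Preliminaries

The input $P=P_1\cup\dots\cup P_m$ lies in a metric space $(\mathcal X,d)$. Point sets are multisets, and $\log$ has base 2. Write $B_U(c,r)=\{p\in U:d(p,c)\le r\}$, and call $|B_U(c,r)|/|U|$ the *density* of this ball in $U$.

Given centers $C$, remove the $z$ largest of the values $d(p,C)$. The center, median and means costs are the maximum, the sum and the sum of squares of the rest. We write $C^*$ for an optimal solution. Its cost is $L^*$ for center and $OPT$ for median/means. An $(\alpha,1+\epsilon)$-approximation has at most $k$ centers and costs at most $\alpha$ times the optimum after discarding at most $(1+\epsilon)z$ points. We assume $(1+\epsilon)z<n$.

A metric has *negative type* if $\sum_{j,l}a_ja_ld(x_j,x_l)\le0$ for all points $x_j$ and all reals $a_j$ with sum zero. Examples are $\ell_p$ for $1\le p\le2$, and the Hamming, Jaccard, angular and tree metrics. By a theorem of Schoenberg (1938), the kernel $e^{-ud(x,y)}$ is then positive semidefinite for every $u>0$. Hence there are unit vectors $\phi_u(x)$ in a Hilbert space with
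$$\langle\phi_u(x),\phi_u(y)\rangle=e^{-ud(x,y)}.$$
Let $\mu_u(U)$ be the average of $\phi_u$ over $U$. These vectors appear only in the analysis.

A set $S\subseteq U$ is a *$(\delta,\sigma)$-hitting set* of $U$ if $d(c,S)\le\sigma r$ for all $c\in\mathcal X$ and $r\ge0$ such that $B_U(c,r)$ has density at least $\delta$. We call $\sigma$ the *stretch*. To *pad* $U$ is to duplicate fewer than $|U|$ points so that its size becomes a power of two. Padding at most halves any density.

**Computation Model.** We use the coordinator model of Li and Guo (2018) and Huang et al. (2023), and count rounds as they do. In a 2-round algorithm, each machine sends one message and the coordinator then outputs centers among the points received. A point, count or distance occupies $O(1)$ words. The metric is accessible only by evaluating the distance between two points held by the same party. An evaluation takes unit time, as do arithmetic operations, including $\exp$ and $\lfloor\log\rfloor$.

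## 3. Algorithm for Distributed (k, z)-Center without Sampling

In this section, we construct hitting sets and use them to summarize each $P_i$. The omitted proofs are in Appendix A.

We repeatedly use the procedure Group, a radius-free relative of the aggregation step of Li and Guo (2018). Its input includes a table with some of the distances from certain points, called *sources*, to $U$. A source may represent several groups and need not belong to them.

**Algorithm 1** Group$(U,\tau)$
```
Input: a set U, an integer τ ≥ 1, and a table of distances.
while some source has at least τ ungrouped points in its row do
    Choose a source s minimizing the τ-th smallest tabulated
        distance ρ from s to an ungrouped point.
    Form a group from the corresponding τ points,
        with representative s and radius ρ.
```

A table with $T$ entries is processed in time $O(|U|+T\log T)$: sort each row, keep a pointer to its $\tau$-th ungrouped entry, and keep the sources in a priority queue. The following lemma is immediate from the greedy choice and the triangle inequality.

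**Lemma 3.1.** *Suppose that one source has tabulated distance at most $\lambda$ to every point of $A=B_U(c,r)$. While at least $\tau$ points of $A$ are ungrouped, the next group exists and has radius at most $\lambda$. Hence, in a complete run, all but at most $\tau-1$ points of $A$ join groups whose representatives are within $\lambda+r$ of $c$.*

A dense ball around $c$ makes $\langle\mu_u(U),\phi_u(c)\rangle$ large for a suitable $u$. We therefore look for a subset that nearly preserves $\mu_u$. For a single kernel, this can be done by halving along a matching (Phillips, 2013) or by choosing signs greedily (Karnin & Liberty, 2019).

To avoid $\Delta$, one subset must work at infinitely many scales. We match closest pairs first. At a given scale, the very short pairs contribute little, and the points of the very long pairs are nearly orthogonal. So the choice within a pair matters at only logarithmically many scales.

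**Lemma 3.2.** *Let $X$ have even size $N$ and lie in a metric of negative type. With $O(N^2)$ evaluations and in time $O(N^2\log N)$, one can find $Y\subset X$ of size $N/2$ such that $\|\mu_u(Y)-\mu_u(X)\|\le6N^{-1/3}$ for all $u\in\{2^j:j\in\mathbb Z\}$.*

Repeated halving in blocks of growing size, in the manner of Chazelle and Matoušek (1996), takes linear time.

**Lemma 3.3.** *In a metric of negative type, for $\delta\in(0,1]$ and $\xi>0$, one can find a $(\delta,1+\xi)$-hitting set of $U$ of size at most $b=O((4/\delta)^{3+6/\xi})$. This takes $O(b|U|)$ evaluations and time $O(b|U|\log b)$.*

Algorithm 2 builds the summary from any hitting-set routine of stretch $\sigma$. As in successive sampling (Mettu & Plaxton, 2002), each iteration, called a *layer*, removes at least half of the remaining points.

**Algorithm 2** Layered grouping
```
Round 1 on each machine i
δ = ε/(8k), U = P_i.
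while U is not empty do
    Compute a (δ, σ)-hitting set S of U, and tabulate S × U.
    Run Group(U, ⌈δ|U|⌉) until at most |U|/2 points are ungrouped.
    Replace U by its ungrouped points.
Send the representative, size and radius of every group.
```

Put $\beta=\sigma+1$. Let $s(p)$ and $\rho(p)$ be the representative and the radius of the group containing $p$. The next lemma bounds the number of badly represented inliers on a machine by an $\epsilon$ fraction of that machine's own outliers. These bounds add up over the machines, so no machine needs to know its share of $z$.

**Lemma 3.4.** *Algorithm 2 forms $O(\frac1\delta\log(2+\delta n_i))$ groups. Let $C\subseteq\mathcal X$ have at most $k$ points, let $r\ge0$, and let $o_i=|\{p\in P_i:d(p,C)>r\}|$. Then:*

*(a) In a layer with $|U|\ge4o_i$, every group has radius at most $\beta r$.*

*(b) At most $\epsilon o_i$ points $p\in P_i$ have $d(p,C)\le r$ and $\rho(p)>\beta r$.*

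The coordinator uses the round-or-cut algorithm of Chakrabarty et al. (2022), which builds on Chakrabarty et al. (2016). We include its short proof because we need weights.

**Lemma 3.5** (Chakrabarty et al., 2022). *Given points with integer weights and numbers $\lambda,W$, a deterministic polynomial-time algorithm either finds at most $k$ of the points whose balls of radius $2\lambda$ cover weight at least $W$, or fails. It succeeds whenever $k$ balls of radius $\lambda$ in $\mathcal X$ cover weight at least $W$. It uses $\lambda$ only to test which pairs are within distance $2\lambda$.*

**Algorithm 3** Distributed $(k,z)$-center
```
Round 1: every machine runs Algorithm 2.
Round 2 on the coordinator
Candidates: 0, ρ/β for each group radius ρ, and
    d(s, s')/(2β+2) for each pair of representatives.
for each candidate L in increasing order do
    Call a group active if its radius is at most βL.
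    Apply Lemma 3.5 to the active representatives, weighted by
        group size, with λ = (β+1)L and W = n − (1+ε)z.
    if it succeeds then return its centers.
```

**Lemma 3.6.** *Algorithm 3 is a $(3\beta+2,1+\epsilon)$-approximation. A variant is a $(5\beta+4,1+\epsilon)$-approximation with communication $O(\frac{mk}\epsilon\log\frac{2mk}\epsilon)$ and $O(n_ik)$ additional local time.*

Theorem 1.1 follows by taking $\sigma=1+\xi/5$. Indeed, a layer forms at most $1/\delta$ groups, so linear-time selection implements its call to Group in time $O(b|U|/\delta)$. The layer sizes sum to at most $2n_i$.

## 4. A Faster Algorithm with Nearly Optimal Local Running Time

Lemma 3.3 spends more than $\delta^{-3}$ evaluations per point. In this section, we shrink the data by a power of $1/\delta$ before applying it. The first three lemmas hold in every metric, and in them $K,\tau,t$ are powers of two. The proofs are in Appendix B.

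We begin with a version of the divide-and-conquer method of Narayanan (2018) that handles all dense balls together.

**Lemma 4.1.** *Let $|X|=K\tau$ and $\tau\le t^h$, where $h$ is a positive integer. A $(1/K,2h+1)$-hitting set of size at most $K$ can be found with at most $htK|X|$ evaluations.*

With $t=2$ this is cheap, but the stretch grows at every level. We prevent the growth by computing all distances within a small neighborhood of each current representative. If that neighborhood misses part of the target ball, then a ball of comparable radius is much denser. Denser balls can be found by Lemma 4.1 with a large $t$ and only two levels.

**Lemma 4.2.** *Let $|X|=K\tau$ with $\tau\ge2$ and $\tau^4\le K$. A $(1/K,35)$-hitting set of size at most $2K$ can be found with $O(K|X|\log K)$ evaluations.*

**Lemma 4.3.** *Let $K,\tau$ be as in Lemma 4.2, and let $K\tau$ divide $|V|$. With $O(K|V|\log K)$ evaluations, one can find a multiset $V'$ of $|V|/\tau$ points of $V$ such that, for all $c$ and $r$,*
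$$\frac{|B_{V'}(c,37r)|}{|V'|}\ge\frac{|B_V(c,r)|}{|V|}-\frac1K.$$

Twelve applications shrink the data by a factor $K^3$, which is enough.

**Lemma 4.4.** *In a metric of negative type, a $(\delta,9\cdot37^{12})$-hitting set of $U$ of size $O(1/\delta)$ can be found with $O(\frac{|U|}\delta\log\frac2\delta)$ evaluations. The running time is larger by a factor $O(\log(2|U|))$.*

With this routine, the table of a layer has $O(|U|/\delta)$ entries. Summing over the layers and applying Lemma 3.6 proves Theorem 1.2 for $(k,z)$-center.

## 5. Extension to the k-Median/Means Problems with Outliers

The machines run Algorithm 2 unchanged. The coordinator works with
$$\hat d(p,C)=\rho(p)+d(s(p),C)\ \ge\ d(p,C),$$
which depends only on the group of $p$. This defines an ordinary metric instance, of the same shape as the compressed graph of Guha et al. (2017). The facilities are the representatives. Each group is a client, with multiplicity equal to its size, attached to its representative by an edge whose length is its radius.

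Lemma 3.4 holds for every $r$, so we can integrate it to compare costs. Let $q=1$ for median and $q=2$ for means. The proof is in Appendix C.

**Lemma 5.1.** *An $\alpha$-approximate solution of the coordinator's instance with $\lfloor(1+\epsilon)z\rfloor$ outliers is a $(3\alpha(4\beta+2)^q,1+\epsilon)$-approximation for $P$.*

Together with Lemmas 3.4 and 4.4, this completes the proof of Theorem 1.2. The coordinator may use any deterministic sequential algorithm, and inherits its running time. Exhaustive search gives $\alpha=1$. For constant factors in polynomial time, see Chen (2008) and Krishnaswamy et al. (2018).

## 6. Limits of Deterministic Algorithms

Theorem 1.3 is proved in Appendix D. Part (a) adapts the bounded-degree adversary of Chang (2016), Bateni et al. (2023) and Costa and Farokhnejad (2025). A bound on evaluations alone is not enough, because the coordinator may evaluate every pair that it receives. Our adversary therefore freezes the neighborhood of a point when that point is sent. Later evaluations involving the point cost the adversary nothing. Part (b) follows from Turán's theorem.

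The trade-off in part (a) has the right form.

**Proposition 6.1.** *Let $h\ge1$ be an integer and let $t\ge2$ be a power of two. In every metric, distributed $(k,z)$-center has a deterministic 2-round $(6h+8,1+\epsilon)$-approximation with $O(htn_ik/\epsilon)$ evaluations on machine $i$ and communication $O((\frac n{t^h}+\frac{mk}\epsilon)h\log t)$.*

Fix $m,k,\epsilon$ and a sufficiently large ratio $\alpha$, and let $n=3z$. For large $t$, the best deterministic communication with $t$ evaluations per point is then $z/t^{\Theta(\alpha)}$, up to an additive $O(\log t)$.

## 7. Conclusion

In general metrics, randomness is necessary to combine linear local time, a constant ratio and communication independent of $z$. In metrics of negative type it is unnecessary, and one message per machine suffices with no dependence on the aspect ratio. These results are theoretical, and we have not optimized their constants. Our use of negative type relies on the actual distance values. We do not know whether small distortion into Euclidean space is enough.

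## References

Bateni, M., Esfandiari, H., Fichtenberger, H., Henzinger, M., Jayaram, R., Mirrokni, V., and Wiese, A. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*, 2023.

Chakrabarty, D., Goyal, P., and Krishnaswamy, R. The non-uniform k-center problem. In *ICALP*, 2016.

Chakrabarty, D., Negahbani, M., and Sarkar, A. Approximation algorithms for continuous clustering and facility location problems. In *ESA*, 2022.

Chang, C.-L. Metric 1-median selection: Query complexity vs. approximation ratio. In *COCOON*, 2016.

Charikar, M., Khuller, S., Mount, D. M., and Narasimhan, G. Algorithms for facility location problems with outliers. In *SODA*, 2001.

Chazelle, B. and Matoušek, J. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21, 1996.

Chen, J., Azer, E. S., and Zhang, Q. A practical algorithm for distributed clustering and outlier detection. In *NeurIPS*, 2018.

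Chen, K. A constant factor approximation algorithm for k-median clustering with outliers. In *SODA*, 2008.

Costa, M. and Farokhnejad, E. Deterministic k-median clustering in near-optimal time. arXiv:2504.15115, 2025.

Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38, 1985.

Grunau, C. and Rozhoň, V. Adapting k-means algorithms for outliers. In *ICML*, 2022.

Guha, S., Li, Y., and Zhang, Q. Distributed partial clustering. In *SPAA*, 2017.

Huang, J., Feng, Q., Huang, Z., Xu, J., and Wang, J. Fast algorithms for distributed k-clustering with outliers. In *ICML*, 2023.

Karnin, Z. and Liberty, E. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

Krishnaswamy, R., Li, S., and Sandeep, S. Constant approximation for k-median and k-means with outliers via iterative rounding. In *STOC*, 2018.

Li, S. and Guo, X. Distributed k-clustering for data with heavy noise. In *NeurIPS*, 2018.

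Malkomes, G., Kusner, M. J., Chen, W., Weinberger, K. Q., and Moseley, B. Fast distributed k-center clustering with outliers on massive data. In *NeurIPS*, 2015.

Mettu, R. R. and Plaxton, C. G. Optimal time bounds for approximate clustering. In *UAI*, 2002.

Narayanan, S. Deterministic O(1)-approximation algorithms to 1-center clustering with outliers. arXiv:1806.07356, 2018.

Phillips, J. M. ε-samples for kernels. In *SODA*, 2013.

Schoenberg, I. J. Metric spaces and positive definite functions. *Transactions of the AMS*, 44, 1938.

## A. Missing Proofs in Section 3

**Proof of Lemma 3.2.** Let $N=2\nu$. Repeatedly match the two closest unmatched points. This gives pairs $(x_j,y_j)$ with lengths $\ell_1\le\dots\le\ell_\nu$. Put $\psi_j^u=\phi_u(x_j)-\phi_u(y_j)$, so that
$$\|\psi_j^u\|^2=2(1-e^{-u\ell_j})\le2\min\{1,u\ell_j\}.$$
Given signs $\chi_j$, let $Y$ contain $x_j$ if $\chi_j=1$ and $y_j$ otherwise. Then $\mu_u(Y)-\mu_u(X)=\frac1N\sum_j\chi_j\psi_j^u$.

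At scale $u$, call pair $j$ *short* if $u\ell_j<1/\nu$, *long* if $u\ell_j>\nu$, and *medium* otherwise. We bound the three parts of the sum separately.

For any signs, the short part has norm at most $\nu\sqrt{2/\nu}=\sqrt{2\nu}$.

The long pairs form a suffix of the sequence. The first of them is a closest pair among all their points, so any two of these points are more than $\nu/u$ apart. For any signs, the long part therefore has squared norm at most $2\nu+4\nu^2e^{-\nu}\le4\nu$.

Each pair is medium for at most $2\log\nu+1$ powers of two $u$. Let $w_j^u$ be the sum of $\chi_l\psi_l^u$ over those $l\le j$ that are medium at $u$. Choose the signs in order, so that
$$\chi_j\sum_{u:\ j\text{ is medium at }u}\langle\psi_j^u,w_{j-1}^u\rangle\le0.$$
Step $j$ then increases $\sum_u\|w_j^u\|^2$ by at most $2(2\log\nu+1)\le4\log N$. Hence at every scale the medium part has norm at most $2\sqrt{\nu\log N}$.

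The three bounds sum to at most $6\sqrt{\nu\log N}$. Dividing by $N$ gives $\sqrt{18\log N/N}$, which is at most $6N^{-1/3}$ because $\log N\le2N^{1/3}$.

The matching is found by sorting all distances. Each $\langle\psi_j^u,\psi_l^u\rangle$ is a signed sum of four kernel values, so each sign takes time $O(N\log N)$. □

**Proof of Lemma 3.3.** Let $\eta=(\delta/4)^{1+2/\xi}$, and let $b$ be the least power of two with $b\ge(90/\eta)^3$. Pad $U$ to obtain $V_0$. While $|V_j|>b$, split $V_j$ into blocks of size $\min\{|V_j|,b2^{\lfloor j/2\rfloor}\}$, and halve every block by Lemma 3.2 to obtain $V_{j+1}$. Let $S$ be the final set. Step $j$ uses $O(|U|b2^{-j/2})$ evaluations, and $O(j+\log b)$ times as much time. Summing over $j$ gives the stated costs.

Since the blocks have equal sizes, step $j$ changes $\mu_u$ by at most $6(b2^{\lfloor j/2\rfloor})^{-1/3}+6|V_j|^{-1/3}$. The sizes $|V_j|$ at which a step occurs are distinct powers of two, each at least $2b$. Thus, for every $u=2^l$ with $l\in\mathbb Z$,
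$$\|\mu_u(S)-\mu_u(V_0)\|\le6b^{-1/3}\,\frac{2+2^{-1/3}}{1-2^{-1/3}}<90b^{-1/3}\le\eta.$$

Let $B_U(c,r)$ have density at least $\delta$, with $r>0$. Put $\Lambda=\ln(4/\delta)$, and choose such a $u$ with $\Lambda/\xi\le ur<2\Lambda/\xi$. Then $\eta=\frac\delta4e^{-2\Lambda/\xi}\le\frac\delta4e^{-ur}$, so
$$\frac1{|S|}\sum_{s\in S}e^{-ud(s,c)}=\langle\mu_u(S),\phi_u(c)\rangle\ge\frac\delta2e^{-ur}-\eta\ge e^{-ur-\Lambda}.$$
Some $s\in S$ therefore has $d(s,c)\le r+\Lambda/u\le(1+\xi)r$. The case $r=0$ follows by letting $r$ decrease to zero. □

**Proof of Lemma 3.4.** Consider a layer, and let $\tau=\lceil\delta|U|\rceil$. While more than $|U|/2$ points are ungrouped, at least $\tau$ are, so Group can continue. The layer forms at most $\frac1{2\delta}+1\le\frac1\delta$ groups. The layer sizes at least halve, and the layers with $|U|\le1/\delta$ form at most $1/\delta$ groups together. This proves the count.

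Suppose that a ball $B_U(c,r)$ has at least $\tau$ ungrouped points. Its density is at least $\delta$, so some source is within $\sigma r$ of $c$, and hence within $\beta r$ of the whole ball. By Lemma 3.1, the next group has radius at most $\beta r$. We use this fact for both parts.

(a) Before each group is formed, more than $|U|/2-o_i\ge|U|/4$ ungrouped points are within $r$ of $C$. One of the balls around $C$ contains more than $|U|/(4k)\ge\delta|U|$ of them, and hence at least $\tau$.

(b) When a layer first forms a group of radius greater than $\beta r$, each ball $B_U(c,r)$ with $c\in C$ has at most $\tau-1<\delta|U|$ ungrouped points. So the layer contributes at most $k\delta|U|$ of the points being counted. By (a), only layers with $|U|<4o_i$ contribute, and their sizes sum to at most $8o_i$. The total is at most $8k\delta o_i=\epsilon o_i$. □

**Proof of Lemma 3.5.** Let $w_p$ be the weights. Consider the constraints $0\le y_p\le1$ and $\sum_pw_py_p\ge W$, together with $\sum_{p\in I}y_p\le k$ for every set $I$ whose pairwise distances exceed $2\lambda$. If $k$ balls of radius $\lambda$ cover weight at least $W$, the indicator vector of the covered points is feasible.

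Run the ellipsoid method. Given $y$ satisfying the first two kinds of constraints, repeatedly pick an unassigned point $p$ with largest $y_p$, and assign to it all unassigned points within $2\lambda$. Let $I$ be the set of picked points, and let $W_p$ be the weight assigned to $p$.

If $\sum_{p\in I}y_p>k$, we have a violated constraint. Otherwise, since $\sum_{p\in I}W_py_p\ge\sum_pw_py_p\ge W$, the $k$ largest $W_p$ sum to at least $W$, and we return the corresponding points. In polynomial time, the method either returns a solution or proves infeasibility. □

**Proof of Lemma 3.6.** Apply Lemma 3.4(b) with $C=C^*$ and $r=L^*$, so that $\sum_io_i\le z$. At least $n-(1+\epsilon)z$ points have $d(p,C^*)\le L^*$ and $\rho(p)\le\beta L^*$. At $L=L^*$ their groups are active, and their representatives are within $(\beta+1)L^*$ of $C^*$. So Lemma 3.5 would succeed at $L^*$.

The largest candidate not exceeding $L^*$ has the same active groups and the same close pairs as $L^*$. The algorithm therefore succeeds at some $L\le L^*$. Every point of a covered active group is then within $\beta L+2(\beta+1)L\le(3\beta+2)L^*$ of the output.

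For the variant, make two changes on each machine.

First, stop and discard $U$ once $|U|\le\epsilon z/m$. This discards at most $\epsilon z$ points in total.

Second, call a layer *heavy* if $\delta|U|>z$. By Lemma 3.4(a), its groups have radius at most $\beta L^*$. Each has more than $z$ points and thus contains an inlier, so its representative is within $(\beta+1)L^*$ of $C^*$. Choose at most $k$ of the heavy representatives by farthest-first traversal (Gonzalez, 1985). Every heavy representative is within $2(\beta+1)L^*$ of a chosen one. Otherwise $k+1$ of them would be pairwise farther apart than this, although two of them lie within $(\beta+1)L^*$ of the same optimal center.

Merge the heavy groups according to the nearest chosen representative, and declare the merged groups always active. Their points are within $(3\beta+2)L^*$ of their representatives, which remain within $(\beta+1)L^*$ of $C^*$.

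With $W=n-(1+2\epsilon)z$, the previous argument again gives success at some $L\le L^*$. Covered points are now within $(5\beta+4)L^*$ of the output. Besides at most $k$ merged groups, a machine sends only layers with $\epsilon z/m<|U|\le z/\delta$. There are at most $1+\log\frac m{\epsilon\delta}$ such layers, each with at most $1/\delta$ groups. Replacing $\epsilon$ by $\epsilon/2$ finishes the proof. □

## B. Missing Proofs in Section 4

**Proof of Lemma 4.1.** Split $X$ recursively into at most $t$ equal parts, reaching leaves of size $K$ in at most $h$ levels. For a leaf $Y$, let $S_Y=Y$, which has stretch 1. For an internal node $Y$, tabulate all distances from its children's sets to $Y$. Let $S_Y$ consist of the at most $K$ representatives returned by Group$(Y,|Y|/K)$. Each level uses at most $tK|X|$ evaluations.

A ball of density at least $1/K$ in $Y$ has density at least $1/K$ in some child. If the children have stretch $\sigma$, Lemma 3.1 applies with $\lambda=(\sigma+1)r$ and gives stretch $\sigma+2$ at $Y$. □

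**Proof of Lemma 4.2.** Apply Lemma 4.1 with $K/\tau$ and $\tau^2$ in place of $K$ and $\tau$, and with $t=\tau$ and $h=2$. Using $2K|X|$ evaluations, this gives a set $S'$ that has stretch 5 for all balls containing at least $\tau^2$ points.

Next, split $X$ by a balanced binary tree with leaves of size $K$, and let $S_Y=Y$ at each leaf. At an internal node $Y$, do the following for every $s$ in its children's sets: find the set $N(s)$ of the $\tau^2$ points of $Y$ nearest to $s$, and tabulate $N(s)\times N(s)$. Let $S_Y$ consist of the at most $K$ representatives returned by Group$(Y,|Y|/K)$ on the union of these tables. The node uses at most $2K|Y|+2K\tau^4\le4K|Y|$ evaluations, and there are $\log\tau$ levels. Return $S'\cup S_X$.

Let $|B_X(c,r)|\ge\tau$. If $|B_X(c,7r)|\ge\tau^2$, then $d(c,S')\le35r$. Otherwise, take a root-to-leaf path along which $B_Y(c,r)$ has density at least $1/K$. We show that $d(c,S_Y)\le3r$ along this path, starting at the leaf, where it is clear.

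Suppose that the child of $Y$ on the path supplies $s$ with $d(s,c)\le3r$. Then
$$B_Y(c,r)\subseteq B_Y(s,4r)\subseteq B_X(c,7r).$$
The last set has fewer than $\tau^2$ points, so $B_Y(s,4r)\subseteq N(s)$. All distances within $B_Y(c,r)$ are therefore tabulated. Any point of this ball serves as the source in Lemma 3.1 with $\lambda=2r$, and hence $d(c,S_Y)\le3r$. □

**Proof of Lemma 4.3.** Split $V$ into blocks $X$ of size $K\tau$. In each block, compute $S$ by Lemma 4.2, tabulate $S\times X$, and run Group$(X,\tau)$. This forms exactly $K$ groups. For each group, put one copy of its representative in $V'$.

In each block, all but at most $\tau-1$ points of $B_X(c,r)$ have representatives within $37r$ of $c$. This is trivial if the ball has fewer than $\tau$ points. Otherwise it is Lemma 3.1 with $\lambda=36r$. Summing over the blocks gives $\tau|B_{V'}(c,37r)|\ge|B_V(c,r)|-|V|/K$. □

**Proof of Lemma 4.4.** Let $K$ be the least power of 16 with $K\ge48/\delta$, and pad $U$ to obtain $V$. Apply Lemma 4.3 twelve times with $\tau=\min\{K^{1/4},|V|/K\}$, each time replacing $V$ by $V'$, and stopping early if $|V|\le K$.

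Let $B_U(c,r)$ have density at least $\delta$, and put $r'=37^{12}r$. In the final $V$, the ball $B_V(c,r')$ has density at least $\delta/2-12/K\ge\delta/4$. If $|V|\le K$, return $V$, which contains a point of this ball.

Otherwise every step used $\tau=K^{1/4}$, so $|V|\le2|U|/K^3$. Lemma 3.3 with $\xi=6$ gives a $(\delta/4,7)$-hitting set $S$ of $V$ of size $O(K^4)$. Tabulate $S\times V$, and return the at most $4/\delta$ representatives of Group$(V,\lceil\delta|V|/4\rceil)$. By Lemma 3.1 with $\lambda=8r'$, one of them is within $9r'$ of $c$.

These last steps use $O(K^4|V|)=O(K|U|)$ evaluations, and the thinning uses $O(K|U|\log K)$. Sorting, Group and Lemma 3.2 each exceed their evaluation bounds by at most a logarithmic factor in time. □

## C. Missing Proofs in Section 5

**Proof of Lemma 5.1.** Let $z'=\lfloor(1+\epsilon)z\rfloor$. Let $F(r)$ and $\hat F(r)$ count the points with $d(p,C^*)>r$ and with $\hat d(p,C^*)>r$, respectively. If $d(p,C^*)\le r$ and $\rho(p)\le\beta r$, then $\hat d(p,C^*)\le(2\beta+1)r$. Summing Lemma 3.4(b) over the machines therefore gives
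$$\hat F((2\beta+1)r)\le(1+\epsilon)F(r)\qquad\text{for all }r\ge0.$$
If $F(r)\le z$, the left side is at most $z'$, since it is an integer. If $F(r)\ge z+1$, it exceeds $z'$ by at most $(1+\epsilon)(F(r)-z)+1\le3(F(r)-z)$. Hence the $\hat d$-cost of $C^*$ with $z'$ outliers is
$$\int_0^\infty(\hat F(r)-z')_+\,qr^{q-1}dr\le3(2\beta+1)^q\int_0^\infty(F(r)-z)_+\,qr^{q-1}dr=3(2\beta+1)^qOPT.$$

Moving each center of $C^*$ to its nearest representative at most doubles every $d(s(p),C^*)$. The coordinator's instance thus has optimum at most $3(4\beta+2)^qOPT$. Finally, $d\le\hat d$, so with $z'$ outliers the true cost of any solution is at most its $\hat d$-cost. □

## D. Missing Proofs in Section 6

**Proof of Theorem 1.3(a).** Let $D=\lceil12t\rceil$ and $R=\lfloor\alpha\rfloor+1$. Suppose that the algorithm always sends at most $z/(4D^\alpha)$ points. Fix any partition of $n=3z$ points among the machines.

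The adversary keeps an edge set $E$, initially empty, and marks each point *open* or *closed*. Initially all points are open. Let $G$ be the graph consisting of $E$ and all pairs of open points. The adversary follows two rules.

1. When $d(x,y)$ is evaluated, it answers $\min\{R,\mathrm{dist}_G(x,y)\}$. If the answer is less than $R$, it adds the edges of a shortest path to $E$. It then closes every point whose degree in $E$ has reached $D$.
2. When a point $x$ is sent, it closes every point within distance $R-1$ of $x$ in $E$.

A shortest path has at most one edge outside $E$. Otherwise it would contain three open points, and the edge between the first and the last would shorten it. So an evaluation adds at most one edge, and this edge joins two open points. It follows that degrees in $E$ never exceed $D$, that closed points receive no new edges, and that $G$ never gains an edge.

Distances in $G$ thus never decrease, and every answer less than $R$ is witnessed by a path in $E$. At every moment, all past answers agree with the metric $\min\{R,\mathrm{dist}_G\}$. The interaction is therefore a run of the algorithm on a valid input. We take the final metric.

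After $x$ is sent, every path of $G$ from $x$ of length at most $R-1$ uses only edges of $E$, and stays in the ball that was closed for $x$. That ball has at most $\sum_{j<R}D^j\le2D^\alpha$ points. In particular, the coordinator's evaluations add no edges, so $|E|\le tn$.

Rule 1 closes at most $2tn/D\le z/2$ points, and rule 2 closes at most $z/2$. The open points are at mutual distance 1, so $L^*\le1$. However, at most $z/2$ points are at distance less than $R$ from a sent point. More than $2z\ge(1+\epsilon)z$ points are therefore at distance $R>\alpha$ from the output, a contradiction. □

**Proof of Theorem 1.3(b).** Let $a=\lfloor\epsilon z/k\rfloor+2\le3\epsilon z/k$ and $n=z+ka\le4z$. Run the algorithm on the vertices of a regular simplex with unit edges. Suppose that it sends at most $z/2$ points and that the machines make $Q\le zk/(48\epsilon)$ evaluations.

Form the graph of evaluated pairs on the unsent points. By Turán's theorem, any $\nu$ of its vertices contain an independent set of size at least $\nu^2/(2Q+\nu)$. For $\nu\ge z/2$ this is at least $a$, because
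$$\nu\Big(\frac\nu a-1\Big)\ge\frac z2\Big(\frac k{6\epsilon}-1\Big)\ge\frac{zk}{24\epsilon}\ge2Q.$$
There are at least $z/2+ka$ unsent points, so we can remove $k$ disjoint independent sets of size $a$ in turn.

Make the points of each such set coincide. The new input is Euclidean, and the algorithm behaves identically on it. Its optimum is zero, since the $k$ sets contain $n-z$ points. No output center coincides with another input point, so at least $n-k>(1+\epsilon)z$ points are at distance 1 from the output. This is a contradiction. Hence more than $z/2$ points are sent, or $Q>zk/(48\epsilon)\ge nk/(192\epsilon)$. □

**Proof of Proposition 6.1.** Let $\delta=\epsilon/(8k)$, and let $K$ be the least power of two with $K\ge2/\delta$. Machine $i$ splits $P_i$ into $\lceil n_i/(Kt^h)\rceil$ pieces of size at most $Kt^h$, and runs Algorithm 2 on each piece.

To obtain a hitting set, pad $U$ and apply Lemma 4.1, or return $U$ if $|U|\le K$. This gives a $(\delta,2h+1)$-hitting set of size at most $K$ with $O(htK|U|)$ evaluations.

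By Lemma 3.4, each piece produces $O(Kh\log t)$ groups, and there are at most $m+n/(Kt^h)$ pieces. Treating the pieces as machines, Lemma 3.6 with $\beta=2h+2$ gives ratio $6h+8$. □
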